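\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\renewcommand{\div}{\operatorname{div}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\A}{\mathcal{A}}

\begin{document}
\title[Uniform multilevel preconditioners for fractional operators]{Uniform multilevel preconditioners for fractional $H(\div)$ operators and fractional Laplacians of both signs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
B\ae rland reduced the preconditioning of fractional Laplacians of negative order to that of the powers $\Lambda_h^s$, $s\in[0,1]$, of the discrete $H(\div)$ operator. For the latter he obtained a condition number bound proportional to the number $J$ of grid levels, subject to an unproved two-level estimate. We construct an additive multigrid preconditioner for $\Lambda_h^s$ whose condition number is bounded independently of $J$, $s$ and the polynomial degree. The result holds on Lipschitz polyhedra in any dimension $n\ge2$, for nested shape-regular simplicial meshes with geometrically decreasing level sizes, including adaptive bisection meshes. It extends to differential forms and to all quasi-concave functions of the operator. For fixed degree and coarse mesh we also precondition, uniformly and at linear cost, all positive combinations of powers of the mixed Laplacian with exponents in $[-1,1]$. Finally, we show that the two-level estimate fails for every $s\in(0,1)$ for lowest order elements in the plane. Nevertheless, under uniform refinement of a fixed mesh and for fixed degree, the original preconditioner has a condition number of exact order $\min\{J,1/s\}$.
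\end{abstract}
\maketitle

\section{Introduction}
The subject of this paper is the preconditioning of fractional powers of two related finite element operators. Let $\Omega\subset\reals^n$ be a Lipschitz polyhedron with a triangulation $\T_h$. Let $V_h\subset H(\div;\Omega)$ be the Raviart--Thomas space of index $r$, let $S_h=\div V_h$, and let $\nabla_h:S_h\to V_h$ be the $L^2$-adjoint of $-\div$. We put
\[
A_h=\nabla_h^*\nabla_h,\qquad D_h=\nabla_h\nabla_h^*,\qquad \Lambda_h=I+D_h .
\]
Thus $A_h$ is the mixed discretization of the Dirichlet Laplacian, and $\Lambda_h$ represents the $H(\div)$ inner product. Our model problems are
\begin{equation}\label{eq:model}
A_h^{-s}u=f\qquad\text{and}\qquad \Lambda_h^s\sigma=g,\qquad s\in[0,1].
\end{equation}
Operators of the first kind describe Lagrange multipliers on interfaces in multiphysics problems. If robustness in the material parameters is required, as for Darcy--Stokes flow, they are replaced by weighted sums such as $\alpha A_h^{-1/2}+\beta A_h^{1/2}$, see \cite{HKM,Budisa}.

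B\ae rland \cite{B} connected the two problems in \eqref{eq:model} by proving that $\nabla_h^*\Lambda_h^{s-1}\nabla_h$ is spectrally equivalent to $A_h^s$. For $\Lambda_h^s$ he proposed an additive multigrid operator $B^s_{\div,h}$ on $J$ quasi-uniform meshes, and bounded the condition number by $CJ$ \cite[Thm.~4.1]{B}. This bound rests on a two-level estimate whose proof was left open. There are two obstacles. The operator $\Lambda_h^s$ has order zero on divergence-free fields and order $2s$ on their complement. Moreover, for $0<s<1$ its bilinear form on a coarse space is not the restriction of the form on a fine space.

We avoid the second obstacle by never comparing fractional powers on consecutive levels. We define a preconditioner $B_\psi$ that depends linearly on a function $\psi$ and is meant to imitate $\psi(D_h)$. It is analyzed only for $\psi(\lambda)=(1+t\lambda)^{-1}$, where the bilinear forms are local and inherited, with bounds uniform in $t>0$. Positive combinations of these functions then give all fractional powers at once.

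For $s=1$, multigrid methods in $H(\div)$ and $H(\operatorname{curl})$ are well understood; see \cite{AFW97,AFW00,Hiptmair}, and \cite{HZ} for local refinement. For $0<s<1$ we know of no earlier unconditional analysis of an additive multigrid method for $\Lambda_h^s$. More is known for scalar problems. Positive orders are treated in \cite{BKM,BNWX,FHMP}, and Borthagaray, Nochetto, Wu and Xu \cite{BNWX} obtain uniformity as the order tends to zero by damping the coarse levels. For a single negative order and fixed polynomial degree, Stevenson and van Veneti\"e \cite{SvV} and F\"uhrer \cite{Fuhrer} give optimal preconditioners of linear cost on bisection meshes. The one in \cite{Fuhrer} is built from divergences of Raviart--Thomas basis functions. Sums of operators of different orders can be handled on quasi-uniform meshes by the multilevel norms of Bramble, Pasciak and Vassilevski \cite{BPV}. They can also be handled by rational approximation \cite{Budisa}, which needs one shifted elliptic solve per pole.

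We prove three results. All assume nested shape-regular meshes satisfying the level condition \eqref{eq:mesh}, which admits both uniform refinement and adaptive bisection. The main one, Theorem~\ref{thm:main}, states that $B_\psi$ is spectrally equivalent to $\psi(D_h)$ whenever $\psi$ is positive and nonincreasing and $\lambda\psi(\lambda)$ is nondecreasing. The constants do not depend on $\psi$, $J$, the mesh sizes or $r$. Neither convexity nor trivial topology is assumed, and differential forms of every degree below $n$ are covered, in particular $H(\operatorname{curl})$. Both problems in \eqref{eq:model} thereby receive preconditioners that are uniform in $s\in[0,1]$, $J$ and $r$.

The second result, Theorem~\ref{thm:both}, allows both signs of the exponent in the same operator. For fixed degree and coarse mesh it gives a preconditioner of linear cost for $\sum_i\alpha_iA_h^{s_i}$, uniformly in the weights $\alpha_i>0$, the exponents $s_i\in[-1,1]$ and the number of terms.

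The third result settles the question left in \cite{B}. The two-level estimate assumed there is false for every $s\in(0,1)$, already for $r=0$ and uniform refinement in the plane (Theorem~\ref{thm:false}). The conclusion drawn from it is true, and can be sharpened: for quasi-uniform levels and fixed $r$, the condition number is $O(\min\{J,1/s\})$. For a fixed coarse mesh this order is exact (Theorem~\ref{thm:original}).

Section~\ref{sec:prelim} collects notation and tools. Section~\ref{sec:laplace} deals with functions of $A_h$, and section~\ref{sec:mg} contains the construction and analysis of $B_\psi$. In section~\ref{sec:original} we return to the operator $B^s_{\div,h}$.

\section{Preliminaries}\label{sec:prelim}
Throughout, $\Omega\subset\reals^n$, $n\ge2$, is a bounded connected polyhedral domain whose boundary is locally a Lipschitz graph. We write $(\cdot,\cdot)$ and $\norm{\cdot}$ for the inner product and norm of $L^2(\Omega)$, $\norm{\cdot}_\omega$ for the $L^2$ norm on $\omega$, and $\norm{\cdot}_1$ for the norm of $H^1(\Omega)$, also for vector fields and forms. The $L^2$-orthogonal projection onto a space $U$ is $Q_U$. Inequalities between symmetric operators refer to their quadratic forms. If $R_i$ is symmetric positive definite on a finite-dimensional space $U_i$ and $B=\sum_iR_iQ_{U_i}$, we have on $\sum_iU_i$ the additive Schwarz identity
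\begin{equation}\label{eq:schwarz}
(B^{-1}u,u)=\min\Big\{\sum_i(R_i^{-1}u_i,u_i)\,:\,u=\sum_iu_i,\ u_i\in U_i\Big\}.
\end{equation}

We use two classes of functions,
\begin{align*}
\Psi&=\{\psi:[0,\infty)\to(0,\infty)\,:\,\psi(\lambda)\text{ nonincreasing},\ \lambda\psi(\lambda)\text{ nondecreasing}\},\\
\Theta&=\{\theta:(0,\infty)\to(0,\infty)\,:\,\theta(\lambda)/\lambda\text{ nonincreasing},\ \lambda\theta(\lambda)\text{ nondecreasing}\}.
\end{align*}
The first consists of the reciprocals of the positive quasi-concave functions. It contains $(1+\lambda)^{-s}$ for $s\in[0,1]$, and $\psi_t(\lambda):=(1+t\lambda)^{-1}$ for $t>0$. The second contains $(\sum_i\alpha_i\lambda^{s_i})^{-1}$ for $\alpha_i>0$ and $s_i\in[-1,1]$. The next lemma is a finite version of a classical fact of interpolation theory, cf.\ \cite[Sec.~5.4]{BL}.

\begin{lemma}\label{lem:symbol}
Let $\psi\in\Psi$ and let $\Sigma\subset[0,\infty)$ be finite. There is a finite combination $\tilde\psi$ of functions $\psi_t$, with nonnegative coefficients, such that $\psi/2\le\tilde\psi\le3\psi$ on $\Sigma$.
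\end{lemma}
\begin{proof}
We may assume that $\Sigma=\{0<x_1<\dots<x_N\}$ with $N\ge1$. The function $f(\lambda)=\lambda\psi(\lambda)$ satisfies $f(\lambda)\le f(x)\max\{1,\lambda/x\}$. Hence the concave nondecreasing function $\tilde f(\lambda)=\inf_{x>0}f(x)(1+\lambda/x)$ lies between $f$ and $2f$ on $(0,\infty)$. The polygon through $(0,0)$ and the points $(x_i,\tilde f(x_i))$, continued by a constant, is concave. It therefore equals $\sum_ic_i\min\{\lambda,x_i\}$ with $c_i\ge0$ and $\sum_ic_i=\tilde f(x_1)/x_1\le2\psi(0)$. Since
\[
\tfrac12\min\{1,x/\lambda\}\le\psi_{1/x}(\lambda)\le\min\{1,x/\lambda\},
\]
the function $\sum_ic_i\psi_{1/x_i}$ lies between $\psi/2$ and $2\psi$ at each $x_i$, and it is at most $2\psi(0)$ at $0$. Now add $\psi(0)\psi_t$, with $t$ so large that this term is at most $\psi$ on $\Sigma$.
\end{proof}

\begin{cor}\label{cor:twosided}
Let $A$, $A'$ be symmetric positive definite operators on a finite-dimensional space, with $c^{-1}A\le A'\le cA$. Then $(6c)^{-1}\theta(A)\le\theta(A')\le6c\,\theta(A)$ for every $\theta\in\Theta$.
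\end{cor}
\begin{proof}
Let $\psi(\mu)=\theta(\sqrt\mu)/\sqrt\mu$ for $\mu\ge\varepsilon$, and $\psi=\psi(\varepsilon)$ on $[0,\varepsilon]$. Then $\psi\in\Psi$, and for small $\varepsilon$ we have $\theta(\lambda)=\lambda\psi(\lambda^2)$ on both spectra. By Lemma~\ref{lem:symbol} it suffices to prove the inequalities, with $c$ in place of $6c$, for the functions $\lambda\psi_t(\lambda^2)=(\lambda^{-1}+t\lambda)^{-1}$. For these they hold because inversion reverses the order of positive definite operators.
\end{proof}

\subsection{Multilevel finite element spaces}
Let $\T_1,\dots,\T_J=\T_h$ be nested, conforming, uniformly shape-regular simplicial meshes of $\Omega$. Let $h_T$ be the diameter of $T$, and let $h$ be the function equal to $h_T$ on $T\in\T_h$. We assume that for some $\gamma>1$, $c_0\ge1$ and $h_1\in(0,1]$, the numbers $h_j=\gamma^{1-j}h_1$ satisfy
\begin{equation}\label{eq:mesh}
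h_T\ge c_0^{-1}h_j\quad\text{for }T\in\T_j,\qquad h_T\le c_0h_j\quad\text{for }T\in\T_j\setminus\T_h .
\end{equation}
We set $\lambda_j=h_j^{-2}$. No upper bound is imposed on elements that are never refined again. Besides uniform refinement, \eqref{eq:mesh} therefore covers every conforming mesh $\T_h$ obtained by newest vertex bisection from a fixed mesh satisfying the usual matching condition. One cuts the bisection trees at generation $j-1$ to obtain $\T_j$, and takes $\gamma=2^{1/n}$ and $h_1=1$; see \cite[Sec.~3.1]{SvV}.

The constants hidden in $\lesssim$, $\gtrsim$ and $\simeq$ depend only on $\Omega$, the shape regularity, $\gamma$ and $c_0$. Any dependence on the degree $r$ will be announced.

We use the language of differential forms \cite{AFW06}. The space of $L^2$ forms with exterior derivative $du$ in $L^2$ is $H(d)$. For $0\le k\le n-1$ and $r\ge0$, let $V_j=\mathcal P^-_{r+1}\Lambda^k(\T_j)$, without boundary conditions, and $V_h=V_J$. This is the Lagrange space for $k=0$, the N\'ed\'elec space for $k=1$, and the Raviart--Thomas space of index $r$ for $k=n-1$, where $d=\div$. For a subspace $U\subset V_h$ we define $D_U:U\to U$ by $(D_Uu,v)=(du,dv)$. We put $D_h=D_{V_h}$ and $\Lambda_h=I+D_h$.

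The lowest order (Whitney) spaces are denoted by $W_j^k$, $0\le k\le n$. Let $\F_j^k$ be the set of $k$-faces of $\T_j$, and let $\phi_{j,f}$, $f\in\F_j^k$, be the basis of $W_j^k$ dual to integration over these faces. For $T\in\T_j$, scaling gives
\begin{equation}\label{eq:basis}
\Big\Vert\sum_fb_f\phi_{j,f}\Big\Vert_T^2\simeq\sum_f\norm{b_f\phi_{j,f}}_T^2,\qquad
\norm{d\phi_{j,f}}_T\simeq h_T^{-1}\norm{\phi_{j,f}}_T\quad(k<n).
\end{equation}
For $j\ge2$, let $\E_j^k$ be the set of $k$-faces of the new elements $T\in\T_j\setminus\T_{j-1}$. By \eqref{eq:mesh}, new elements and their neighbors have diameter $\simeq h_j$. If $f\in\F_j^k\setminus\E_j^k$, then $\phi_{j,f}=\phi_{j-1,f}$. Repeating this, we reach an index $a\le j$ with $\phi_{j,f}=\phi_{a,f}$ and either $f\in\E_a^k$ or $a=1$. We call $a$ the \emph{birth level} of $\phi_{j,f}$.

To nested spaces $U_1\subset\dots\subset U_J$, with $U_0=\{0\}$, we associate the operator
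\[
\A_U=\sum_{j=1}^J\lambda_j(Q_{U_j}-Q_{U_{j-1}})\quad\text{on }U_J .
\]
If $v=\sum_jv_j$ with $v_j\in U_j$, then $\lambda_i^{1/2}\norm{(Q_{U_i}-Q_{U_{i-1}})v}\le\sum_{j\ge i}\gamma^{i-j}\lambda_j^{1/2}\norm{v_j}$. Young's convolution inequality thus gives
\begin{equation}\label{eq:hardy}
(\A_Uv,v)\simeq\min\Big\{\sum_j\lambda_j\norm{v_j}^2\,:\,v=\sum_jv_j,\ v_j\in U_j\Big\}.
\end{equation}
To a positive nonincreasing function $\psi$ we associate the nonnegative weights
\begin{equation}\label{eq:weights}
w_j=\psi(\lambda_j)-\psi(\lambda_{j+1})\quad(j<J),\qquad w_J=\psi(\lambda_J).
\end{equation}
For a power function this is the coarse level damping of \cite{BNWX}. Summation by parts shows that
\begin{equation}\label{eq:abel}
\sum_{j=1}^Jw_jQ_{U_j}=\psi(\A_U)Q_{U_J}.
\end{equation}

The following is the usual strengthened Cauchy--Schwarz argument.
\begin{lemma}\label{lem:bernstein}
If $v_j\in V_j$, then $\norm{\sum_jdv_j}^2\lesssim\sum_j\lambda_j\norm{v_j}^2$, with a constant that may depend on $r$.
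\end{lemma}
\begin{proof}
Let $i\le j$ and $T\in\T_i$. We integrate by parts on $T$ and use inverse and discrete trace inequalities, which need only the lower bound in \eqref{eq:mesh}:
\[
|(dv_i,dv_j)_T|\lesssim\norm{\nabla dv_i}_T\norm{v_j}_T+\norm{dv_i}_{\partial T}\norm{v_j}_{\partial T}\lesssim(h_ih_j)^{-1/2}h_i^{-1}\norm{v_i}_T\norm{v_j}_T .
\]
Hence $|(dv_i,dv_j)|\lesssim\gamma^{(i-j)/2}\lambda_i^{1/2}\norm{v_i}\,\lambda_j^{1/2}\norm{v_j}$. Sum over $i$ and $j$.
\end{proof}

\subsection{Interpolation operators and potentials}
For a simplex $\sigma$ of $\T_j$, of any dimension, let $\omega_{j,\sigma}$ be the interior of the union of the elements containing $\sigma$. Define the Cl\'ement operator $I_j:L^2(\Omega)\to W_j^0$ as follows. At a vertex $\nu$, the function $I_jz$ takes the same value as the $L^2(\omega_{j,\nu})$-projection of $z$ onto affine functions. Setting the boundary values to zero gives an operator $I_j^0$ into $X_j:=W_j^0\cap H_0^1(\Omega)$. Estimates of the following type are known for bisection meshes, cf.\ \cite{WZ,SvV}.

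\begin{lemma}\label{lem:clement}
For $z\in H^1(\Omega)$ we have $\norm{I_jz}\lesssim\norm z$, $\norm{\nabla I_jz}+\norm{h^{-1}(z-I_Jz)}\lesssim\norm z_1$, and
\begin{equation}\label{eq:square}
\sum_{j=2}^J\lambda_j\norm{(I_j-I_{j-1})z}^2\lesssim\norm z_1^2 .
\end{equation}
The same holds for $I_j^0$ if $z\in H_0^1(\Omega)$.
\end{lemma}
\begin{proof}
Only \eqref{eq:square} is not a standard property of the Cl\'ement operator. The function $(I_j-I_{j-1})z$ vanishes on $T\in\T_{j-1}$ unless $T$ touches an element of $\T_{j-1}\setminus\T_j$. In that case all elements of $\T_{j-1}$ and $\T_j$ touching $T$ have diameter $\simeq h_j$. Both operators are locally $L^2$-bounded and locally reproduce affine functions. The Bramble--Hilbert lemma on balls of radius $Ch_j$ therefore gives
\[
\norm{(I_j-I_{j-1})z}\lesssim\norm{z-y}+h_j^2|y|_{H^2(\reals^n)},\qquad y\in H^2(\reals^n).
\]
Extend $z$ boundedly to $H^1(\reals^n)$, and obtain $y$ by restricting the Fourier transform of $z$ to $|\xi|^2\le\lambda_j$. Then \eqref{eq:square} follows from Plancherel's theorem and
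\[
\sum_{\lambda_j<|\xi|^2}\lambda_j+\sum_{\lambda_j\ge|\xi|^2}\lambda_j^{-1}|\xi|^4\lesssim|\xi|^2 .
\]
The function $(I_j^0-I_{j-1}^0)z$ is supported on the same elements. There it differs from $(I_j-I_{j-1})z$ by a term bounded by the $L^2$ norm of $z$ on $\{\delta\le Ch_j\}$, where $\delta$ is the distance to $\partial\Omega$. These terms add at most $C\norm{z/\delta}^2$ to the sum, and Hardy's inequality applies.
\end{proof}

We need two results of Costabel and McIntosh \cite[Sec.~3 and Thm.~4.6]{CM}. First, let $\omega$ be star-shaped with respect to a ball of radius $\simeq\operatorname{diam}\omega$. Then their regularized Poincar\'e operator, after scaling, shows that
\begin{equation}\label{eq:localpoincare}
\text{every closed $L^2$ form $g$ of positive degree on $\omega$ equals $dq$, with }\norm q_\omega\lesssim\operatorname{diam}(\omega)\norm g_\omega .
\end{equation}
Second, on $\Omega$ the operator $d$ has closed range, and there are bounded operators $R,K:L^2\to H^1$ with $u=dRu+Rdu+Ku$ for $u\in H(d)$. Let $u^\perp$ be the component of $u$ orthogonal to the closed forms, so that $\norm{u^\perp}\le\norm u$ and $\norm{u^\perp}\lesssim\norm{du}$. Then $z=u^\perp-dRu^\perp=Rdu+Ku^\perp$ satisfies
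\begin{equation}\label{eq:regular}
dz=du,\qquad\norm z\lesssim\norm u,\qquad\norm z_1\lesssim\norm{du}.
\end{equation}

We also need a local cochain projection onto the Whitney forms. Such projections are due to Falk and Winther \cite{FW14} and, with $L^2$ bounds, to Arnold and Guzm\'an \cite{AG}. We include a construction that works in any dimension without hypotheses on extended patches.

\begin{lemma}\label{lem:projection}
For each $j$ there are linear projections $\pi_j$ from the $L^2$ $k$-forms onto $W_j^k$, $0\le k\le n$, with $d\pi_j=\pi_jd$ on $H(d)$ and $\norm{\pi_ju}_T\lesssim\norm u_{\tilde T}$ for $T\in\T_j$. Here $\tilde T$ is the union of the elements touching $T$.
\end{lemma}
\begin{proof}
We drop the index $j$. Let $\sigma$ be a simplex of the mesh with barycenter $b_\sigma$, and let $H=\operatorname{diam}\omega_\sigma$. If a boundary facet of $\omega_\sigma$ does not contain $\sigma$, then $b_\sigma$ lies on the inner side of its hyperplane, at distance $\gtrsim H$. The other boundary facets lie in $\partial\Omega$ and contain $b_\sigma$. By the Lipschitz property, there is a unit vector $e$ whose product with their inner normals is $\gtrsim1$. For a small fixed $\varepsilon$, the point $b_\sigma+\varepsilon He$ thus lies at distance $\gtrsim H$ on the inner side of all these hyperplanes. So $\omega_\sigma$ is star-shaped with respect to a ball of radius $\simeq H$, and \eqref{eq:localpoincare} holds on $\omega_\sigma$. It also holds within the Whitney forms on $\omega_\sigma$. Indeed, these form the cochain complex of a simplicial cone, only finitely many combinatorial types occur, and the norms are given by \eqref{eq:basis}.

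A $k$-simplex of the barycentric subdivision has the form $S=[b_{\sigma_0},\dots,b_{\sigma_k}]$ with $\sigma_0\subsetneq\dots\subsetneq\sigma_k$. Put $\omega_S=\omega_{\sigma_0}$, and let $H$ now be its diameter. Then $S\subset\overline{\omega_S}$, and for each face $S'$ of $S$ the set $\omega_{S'}\subset\omega_S$ has diameter $\simeq H$. By induction on $k$ we construct functionals $\ell_S$ on the $L^2$ $k$-forms on $\omega_S$ such that
\[
|\ell_S(u)|\lesssim H^{k-n/2}\norm u_{\omega_S},\qquad \ell_S(w)=\int_Sw,\qquad\ell_S(dq)=\ell_{\partial S}(q),
\]
for Whitney forms $w$ and, if $k\ge1$, for $q\in H(d;\omega_S)$. Here $\ell$ is extended linearly to chains. For $k=0$, extend the point evaluation on Whitney forms by the Hahn--Banach theorem.

Let $k\ge1$. The functional $\ell_{\partial S}$ vanishes on closed forms on $\omega_S$. For $k=1$ this is because they are constant, and for $k\ge2$ because they are exact and $\partial\partial S=0$. Consider forms $u=dq+w$, where $w$ is a Whitney form orthogonal to the closed Whitney forms on $\omega_S$. The two terms are determined by $u$, so we may define
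\[
\ell_S(u)=\ell_{\partial S}(q)+\int_Sw .
\]
The form $du=dw$ is piecewise constant. Testing it against its own product with an element bubble gives $H\norm{du}_{\omega_S}\lesssim\norm u_{\omega_S}$. Hence $\norm w_{\omega_S}\lesssim H\norm{dw}_{\omega_S}\lesssim\norm u_{\omega_S}$, and by \eqref{eq:localpoincare} we may choose $q$ with $\norm q_{\omega_S}\lesssim H\norm u_{\omega_S}$. This proves the bound for $\ell_S(u)$. Every Whitney form $u$ has such a representation with a Whitney form $q$, and then $\ell_S(u)=\int_Su$ by Stokes' theorem. A Hahn--Banach extension completes the induction.

Finally, set $\pi u=\sum_f\ell_{\operatorname{sd}f}(u)\phi_f$, where the chain $\operatorname{sd}f$ is the barycentric subdivision of $f$. This operator reproduces Whitney forms and is locally bounded. It commutes with $d$ because $\partial\operatorname{sd}=\operatorname{sd}\partial$.
\end{proof}

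The inclusion of the Whitney complex in the $L^2$ de Rham complex has the left inverse $\pi_j$, so it is injective on cohomology. The cohomology spaces of both complexes have the Betti numbers of $\Omega$ as dimensions \cite{AFW06}, so it is bijective. Consequently,
\begin{equation}\label{eq:cohomology}
y-\pi_jy\ \text{ is exact for every closed $L^2$ form $y$}.
\end{equation}

Our last tool is the bubble transform of Falk and Winther \cite[Thm.~2.3 and Prop.~8.1]{FW}. It writes a piecewise smooth form $u$ with single-valued traces as $\mathsf Wu+\sum_\sigma\mathsf B_\sigma u$, where $\sigma$ runs through all simplices of $\T_h$. Here $\mathsf Wu$ is a Whitney form and $\mathsf B_\sigma u$ vanishes outside $\omega_{J,\sigma}$. The operators commute with $d$ and preserve the spaces $\mathcal P_{r+1}^-\Lambda^k(\T_h)$. They do not depend on $r$, and $\norm{\mathsf Wu}^2+\sum_\sigma\norm{\mathsf B_\sigma u}^2\lesssim\norm u^2$.

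Let $V_{j,\nu}$ consist of the forms in $V_j$ that vanish outside the vertex patch $\omega_{j,\nu}$, and write
\[
a_t(u)=\norm u^2+t\norm{du}^2 .
\]
Assign each $\sigma$ to one of its vertices, and apply the bound above to $u$ and to $du$. For $u\in V_h$ this gives $u_0\in W_J^k$ and $u_\nu\in V_{J,\nu}$ such that
\begin{equation}\label{eq:bubble}
u=u_0+\sum_\nu u_\nu,\qquad a_t(u_0)+\sum_\nu a_t(u_\nu)\lesssim a_t(u),
\end{equation}
uniformly in $t>0$ and $r$.

\section{Preconditioners for functions of the Laplacian}\label{sec:laplace}
In this section $k=n-1$, and $S_h$ is the space of discontinuous piecewise polynomials of degree at most $r$. Since $\div V_h=S_h$, the operator $A_h$ is positive definite. The relation $D_h\nabla_h=\nabla_hA_h$ carries over to polynomials, and hence to all functions, of these operators. Thus
\begin{equation}\label{eq:intertwine}
\nabla_h^*\,\psi(D_h)\,\nabla_h=A_h\psi(A_h).
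\end{equation}
For $\psi(\lambda)=(1+\lambda)^{s-1}$, this identity is the exact form of the equivalence in \cite[Thm.~3.2]{B}. We combine it with a multigrid method in Corollary~\ref{cor:aux}. With $\psi\in\Psi$, however, it only reaches nondecreasing functions of $A_h$, which excludes $(\alpha A_h^{-1/2}+\beta A_h^{1/2})^{-1}$. We therefore first give a direct construction for the whole class $\Theta$.

\subsection{Exponents of both signs}
In this subsection $h_1=1$, so that $\T_1$ has a bounded number of elements, and constants may depend on $r$. Let $S_h^+$ be the discontinuous space of degree $\max\{r,1\}$, with the norm
\[
|v|_h^2=\sum_{T\in\T_h}\norm{\nabla v}_T^2+\sum_Fh_F^{-1}\norm{[v]}_F^2 .
\]
The second sum runs over all facets of $\T_h$, and on $\partial\Omega$ the jump $[v]$ is the trace. We recall three standard facts. First, $|v|_h\lesssim\norm{h^{-1}v}$. Second,
\begin{equation}\label{eq:dg}
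(A_hv,v)\simeq|v|_h^2,\qquad v\in S_h .
\end{equation}
Indeed, $(\nabla_hv,\tau)=\sum_T(\nabla v,\tau)_T-\sum_F([v],\tau\cdot n_F)_F$. This gives the upper bound. For the lower bound, choose $\tau$ with the interior moments of $\nabla v$ and with $\tau\cdot n_F=-h_F^{-1}[v]$. Third, averaging the element means of $v\in S_h^+$ at interior vertices gives $z\in X_J$ with
\begin{equation}\label{eq:oswald}
\norm z_1+\norm{h^{-1}(v-z)}\lesssim|v|_h ,
\end{equation}
cf.\ \cite{KP}. This uses only that the elements around a vertex are connected through facets, and that each boundary vertex lies on a boundary facet.

Let $\Omega_j$ be the union of the elements of $\T_j\setminus\T_h$. These sets decrease with $j$, and $\Omega_J=\emptyset$. Hence the spaces
\[
Y_j=X_j+\{v\in S_h^+\,:\,v=0\text{ on }\Omega_j\}
\]
are nested, and $Y_J=S_h^+$. As in \cite{BPV}, we replace orthogonal projections by lumped ones. Define $L_j:S_h^+\to Y_j$ by
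\[
L_jv=v\ \text{ outside }\Omega_j,\qquad
L_jv=\sum_\nu\frac{(v,\phi_{j,\nu})_{\Omega_j}}{(1,\phi_{j,\nu})_{\Omega_j}}\phi_{j,\nu}\ \text{ on }\Omega_j,
\]
where $\nu$ runs through the vertices of $\T_j$ in $\overline{\Omega_j}\setminus\partial\Omega$. For $\theta\in\Theta$, let $w_j$ be the weights \eqref{eq:weights} of the function $\theta(\lambda)/\lambda$. We define the symmetric operator $C_\theta$ on $S_h$ by
\begin{equation}\label{eq:C}
(C_\theta v,v)=\sum_{j=1}^Jw_j\,|L_jv|_h^2 .
\end{equation}
Its analysis requires two lemmas.

\begin{lemma}\label{lem:Y}
For $v\in S_h^+$ we have $|v|_h^2\simeq(\A_Yv,v)$.
\end{lemma}
\begin{proof}
We use \eqref{eq:hardy}. Let $v=\sum_jv_j$ with $v_j\in Y_j$. Let $x_j\in X_j$ agree with $v_j$ on $\Omega_j$ and vanish at the vertices outside $\overline{\Omega_j}$, and put $e_j=v_j-x_j$. Then $\norm{x_j}+\norm{e_j}\lesssim\norm{v_j}$, and Lemma~\ref{lem:bernstein} for $0$-forms gives $|\sum_jx_j|_h^2\lesssim\sum_j\lambda_j\norm{v_j}^2$. On $T\in\T_h$, the function $e_j$ vanishes unless $T\in\T_j$. By \eqref{eq:mesh}, the sum of $\lambda_j^{-1}$ over these $j$ is $\lesssim h_T^2$. The Cauchy--Schwarz inequality on each element yields
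\[
\Big|\sum_je_j\Big|_h^2\lesssim\Big\Vert h^{-1}\sum_je_j\Big\Vert^2\lesssim\sum_j\lambda_j\norm{e_j}^2 .
\]
Thus $|v|_h^2\lesssim(\A_Yv,v)$.

Conversely, take $z$ from \eqref{eq:oswald}. By Lemma~\ref{lem:clement} and $\lambda_1=1$, the telescoping decomposition of $I_J^0z$ gives $(\A_YI_J^0z,I_J^0z)\lesssim|v|_h^2$. The remainder $e=v-I_J^0z$ satisfies $\norm{h^{-1}e}\lesssim|v|_h$. Split it as $\sum_j\tilde e_j$, where $\tilde e_j\in Y_j$ is its restriction to the elements of $\T_h$ that first occur in $\T_j$. These elements have $h_T\lesssim h_j$, so $\sum_j\lambda_j\norm{\tilde e_j}^2\lesssim\norm{h^{-1}e}^2$.
\end{proof}

\begin{lemma}\label{lem:lump}
For $v\in S_h^+$ we have $|L_jv|_h\simeq|Q_{Y_j}v|_h$.
\end{lemma}
\begin{proof}
Since $L_j=L_jQ_{Y_j}$, we may assume that $v\in Y_j$. Comparison of the consistent and lumped element mass matrices shows that $L_j$ is symmetric on $Y_j$, with spectrum in $[1/(n+2),1]$. Let $y\in Y_j$. At each vertex in the definition of $L_j$, the value of $L_jy$ is a weighted mean of $y$ over adjacent elements of diameter $\simeq h_j$. At boundary vertices of $\Omega_j$ lying on $\partial\Omega$, both functions vanish. Hence $\norm{y-L_jy}\lesssim h_j|y|_h$. Lemma~\ref{lem:Y} also gives $|y|_h\lesssim h_j^{-1}\norm y$. It follows that $|v-L_jv|_h\lesssim|v|_h$. Since $v-L_jv=L_j^{-1}(I-L_j)L_jv$, it follows in the same way that
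\[
|v-L_jv|_h\lesssim h_j^{-1}\norm{(I-L_j)L_jv}\lesssim|L_jv|_h .
\]
The triangle inequality finishes the proof.
\end{proof}

\begin{theorem}\label{thm:both}
Assume \eqref{eq:mesh} with $h_1=1$. Then $C_\theta\simeq\theta(A_h)$ for all $\theta\in\Theta$, with constants that may depend on $r$, but not on $\theta$ or $J$. In particular, if $\theta(\lambda)=(\sum_i\alpha_i\lambda^{s_i})^{-1}$ with $\alpha_i>0$ and $s_i\in[-1,1]$, the condition number of $C_\theta\sum_i\alpha_iA_h^{s_i}$ is bounded uniformly in all these parameters.
\end{theorem}
\begin{proof}
Let $v\in S_h$. By Lemmas~\ref{lem:lump} and~\ref{lem:Y} and the identity \eqref{eq:abel},
\[
(C_\theta v,v)\simeq\sum_jw_j(\A_YQ_{Y_j}v,v)=(\theta(\A_Y)v,v).
\]
If $r\ge1$, then $\A_Y\simeq A_h$ by \eqref{eq:dg}, and Corollary~\ref{cor:twosided} gives the claim.

If $r=0$, the elementwise Poincar\'e inequality gives $|y-Q_{S_h}y|_h\lesssim|y|_h$ for $y\in S_h^+$. Thus $|y|_h^2\simeq|Q_{S_h}y|_h^2+|y-Q_{S_h}y|_h^2$. This means that $\A_Y\simeq A_h\oplus E$, for a positive definite operator $E$ on the orthogonal complement of $S_h$ in $S_h^+$. By Corollary~\ref{cor:twosided}, $\theta(\A_Y)\simeq\theta(A_h)\oplus\theta(E)$, and we restrict the quadratic forms to $S_h$.
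\end{proof}

\begin{rem}\label{rem:costC}
For fixed $r$, an application of $C_\theta$ takes $O(\#\T_h)$ operations. The elements of all levels form a forest with leaves $\T_h$ and at most $2\#\T_h$ nodes. One sweep from the leaves computes the moments of $v$ against affine functions on every node. The function $L_jv$ has no jumps inside $\Omega_j$, so $|L_jv|_h^2$ is a sum over elements and facets of $\T_j$. A term that involves no element of $\Omega_j$ equals the corresponding term of $|v|_h^2$, and does so on all later levels. It is evaluated once, with the sum of its weights, which telescopes. The other terms number $O(\#(\T_j\setminus\T_h))$. Their total number is $O(\#\T_h)$, because by \eqref{eq:mesh} an element outside $\T_h$ belongs to a bounded number of levels. The transposed sweep assembles the result.
\end{rem}

\section{Additive multigrid methods for $\Lambda_h^s$ and related operators}\label{sec:mg}
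We return to general $0\le k\le n-1$, $r\ge0$ and $h_1\le1$. No constant in this section depends on $r$. The operator $\psi(D_h)$ is multiplication by $\psi(0)$ on closed forms, while on their complement it should act like $\psi(\lambda_j)$ at the scale $h_j$. We therefore use two kinds of one-dimensional corrections, as in Hiptmair's hybrid smoother \cite{Hiptmair}, and give them different weights. Let
\[
M_j=\sum_{f\in\F_j^k}Q_{\operatorname{span}\phi_{j,f}},\qquad
G=\sum_{j=2}^J\sum_{f\in\E_j^{k-1}}Q_{\operatorname{span}d\phi_{j,f}},
\]
with $G=0$ if $k=0$. We abbreviate $W_j=W_j^k$ and $V_\nu=V_{J,\nu}$. For $\psi\in\Psi$, with the weights \eqref{eq:weights}, we define on $V_h$
\begin{equation}\label{eq:B}
B_\psi=\psi(D_{W_1})Q_{W_1}+\psi(0)\,G+\sum_{j=1}^Jw_jM_j+\sum_\nu\psi(D_{V_\nu})Q_{V_\nu}.
\end{equation}
The last sum runs over the vertices of $\T_h$. It is the only place where forms of higher polynomial degree appear.

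The analysis of $B_\psi$ needs two decompositions of Whitney forms. The idea of deriving them from a multilevel splitting of an $H^1$ potential is taken from the theory for $s=1$, cf.\ \cite{HZ}. To obtain bounds that are uniform in $t$, we let the splitting start on an arbitrary level $m$, with $L^2$ control of its first term.

\begin{lemma}\label{lem:split}
Let $z$ be a $k$-form in $H^1$ with $dz\in W_J^{k+1}$, and let $1\le m\le J$. There are $v_j\in W_j^k$, $m\le j\le J$, such that
\[
\sum_{j=m}^Jdv_j=dz,\qquad\norm{v_m}\lesssim\norm z,\qquad\norm{dv_m}^2+\sum_{j>m}\lambda_j\norm{v_j}^2\lesssim\norm z_1^2 .
\]
\end{lemma}
\begin{proof}
Apply $I_j$ componentwise, and put $z_m=I_mz$ and $z_j=(I_j-I_{j-1})z$ for $j>m$. Let $\Pi_j$ be the canonical interpolant onto the Whitney forms of $\T_j$. Since $z_j$ is continuous and piecewise affine, scaling gives $\norm{\Pi_jz_j}\lesssim\norm{z_j}$. The form $dz_j$ is piecewise constant with single-valued traces, so it is a Whitney form, and $d\Pi_jz_j=\Pi_jdz_j=dz_j$.

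Next let $e=\pi_J(z-I_Jz)$. As $d(z-I_Jz)\in W_J^{k+1}$, Lemmas~\ref{lem:projection} and~\ref{lem:clement} give
\[
de=dz-dI_Jz,\qquad\norm e\lesssim\norm z,\qquad\norm{h^{-1}e}\lesssim\norm z_1 .
\]
Expand $e$ in the basis of $W_J^k$. Let $e_m\in W_m^k$ collect the terms of birth level at most $m$, and for $j>m$ let $e_j\in W_j^k$ collect those of birth level $j$. For $j>m$ we have $h\simeq h_j$ on the support of $e_j$. By \eqref{eq:basis},
\[
\norm{e_m}\lesssim\norm e,\qquad\norm{de_m}^2+\sum_{j>m}\lambda_j\norm{e_j}^2\lesssim\norm{h^{-1}e}^2 .
\]
In view of Lemma~\ref{lem:clement}, the forms $v_j=\Pi_jz_j+e_j$ have the required properties.
\end{proof}

\begin{lemma}\label{lem:kernel}
Every closed $y\in W_J^k$ can be written as $y=y_1+\sum_{j\ge2}\sum_{f\in\E_j^{k-1}}y_{j,f}$, where $y_1\in W_1^k$ is closed, $y_{j,f}\in\operatorname{span}d\phi_{j,f}$, and
\[
\norm{y_1}^2+\sum_{j,f}\norm{y_{j,f}}^2\lesssim\norm y^2 .
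\]
\end{lemma}
\begin{proof}
For $k=0$ the function $y$ is constant, and we take $y_1=y$. Let $k\ge1$. By \eqref{eq:cohomology} and \eqref{eq:regular}, $y-\pi_1y=dz$ with $\norm z_1\lesssim\norm y$. Lemma~\ref{lem:split}, for $(k-1)$-forms and $m=1$, gives $dz=\sum_jdv_j$.

For $j\ge2$, split $v_j=\sum_{a\le j}v_{j,a}$ according to the birth levels of the basis functions, and put $\tilde v_a=\sum_{j\ge\max\{a,2\}}v_{j,a}$. Since $\lambda_a\sum_{j\ge a}\lambda_j^{-1}\lesssim1$, the Cauchy--Schwarz inequality and \eqref{eq:basis} yield
\[
\sum_a\lambda_a\norm{\tilde v_a}^2\lesssim\sum_{j\ge2}\lambda_j\sum_a\norm{v_{j,a}}^2\lesssim\sum_{j\ge2}\lambda_j\norm{v_j}^2\lesssim\norm y^2 .
\]
For $a\ge2$ we have $\tilde v_a=\sum_{f\in\E_a^{k-1}}c_{a,f}\phi_{a,f}$. Set $y_{a,f}=c_{a,f}\,d\phi_{a,f}$ and $y_1=\pi_1y+dv_1+d\tilde v_1$. The estimate follows from \eqref{eq:basis} and the lower bound in \eqref{eq:mesh}.
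\end{proof}

With these decompositions at hand, we can prove the main result.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:mesh}. There are constants $C_1,C_2>0$, depending only on $\Omega$, the shape regularity, $\gamma$ and $c_0$, such that
\begin{equation}\label{eq:main}
C_1\,\psi(D_h)\le B_\psi\le C_2\,\psi(D_h)
\end{equation}
for all $\psi\in\Psi$, $J\ge1$, $r\ge0$ and $0\le k\le n-1$. In particular, for $\psi(\lambda)=(1+\lambda)^{-s}$ with $s\in[0,1]$, the condition number of $B_\psi\Lambda_h^s$ is at most $C_2/C_1$.
\end{theorem}
\begin{proof}
By \eqref{eq:basis} and \eqref{eq:schwarz}, $M_j\simeq Q_{W_j}$. The weights are nonnegative, so \eqref{eq:abel} shows that
\[
B_\psi\simeq\hat B_\psi:=\psi(D_{W_1})Q_{W_1}+\psi(0)G+\psi(\A_W)Q_{W_J}+\sum_\nu\psi(D_{V_\nu})Q_{V_\nu}.
\]
Both $\hat B_\psi$ and $\psi(D_h)$ depend linearly and monotonically on the values of $\psi$ on a finite set. By Lemma~\ref{lem:symbol}, it suffices to show that $\hat B_{\psi_t}\simeq(I+tD_h)^{-1}$ uniformly in $t>0$. By \eqref{eq:schwarz}, this is the statement that
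\begin{equation}\label{eq:goal}
a_t(u)\simeq\min\Big\{a_t(u_1)+\sum_{j,f}\norm{y_{j,f}}^2+b_t(v)+\sum_\nu a_t(u_\nu)\Big\},\qquad u\in V_h .
\end{equation}
Here $b_t(v)=\norm v^2+t(\A_Wv,v)$, and the minimum is over all decompositions
\[
u=u_1+\sum_{j\ge2}\sum_{f\in\E_j^{k-1}}y_{j,f}+v+\sum_\nu u_\nu
\]
with $u_1\in W_1$, $y_{j,f}=c_{j,f}\,d\phi_{j,f}$, $v\in W_J$ and $u_\nu\in V_\nu$.

Consider first any such decomposition. Each element lies in $n+1$ vertex patches, so $a_t(\sum_\nu u_\nu)\le(n+1)\sum_\nu a_t(u_\nu)$. Lemma~\ref{lem:bernstein}, applied to Whitney forms, gives $a_t(v)\lesssim b_t(v)$. For $f\in\E_j^{k-1}$, the support of $\phi_{j,f}$ has diameter $\simeq h_j$. The same lemma and \eqref{eq:basis} therefore give
\[
a_t\Big(\sum_{j,f}y_{j,f}\Big)=\Big\Vert\sum_{j,f}y_{j,f}\Big\Vert^2\lesssim\sum_{j,f}\lambda_j\norm{c_{j,f}\phi_{j,f}}^2\lesssim\sum_{j,f}\norm{y_{j,f}}^2 .
\]
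This proves ``$\lesssim$'' in \eqref{eq:goal}.

For the converse we must construct a decomposition. By \eqref{eq:bubble} we may assume that $u\in W_J$. Take $z$ from \eqref{eq:regular}. Let $m$ be the largest index with $t\lambda_m\le1$, or $m=1$ if there is none, and take $v_m,\dots,v_J$ from Lemma~\ref{lem:split}. We have $\lambda_j^{-1}<t$ for $j>m$, so $\sum_{j>m}\lambda_j^{-1}\lesssim t$. By the Cauchy--Schwarz inequality and \eqref{eq:hardy}, the form $v'=\sum_{j>m}v_j$ satisfies
\[
b_t(v')\lesssim t\sum_{j>m}\lambda_j\norm{v_j}^2\lesssim t\norm{du}^2 .
\]
Moreover, $\norm{v_m}\lesssim\norm u$ and $\norm{dv_m}\lesssim\norm{du}$. Hence $y=u-v_m-v'$ is a closed Whitney form with $\norm y^2\lesssim a_t(u)$, and we decompose it by Lemma~\ref{lem:kernel}.

If $m=1$, we choose $u_1=y_1+v_1$ and $v=v'$. If $m>1$, we choose $u_1=y_1$ and $v=v_m+v'$, and note that $b_t(v_m)\le(1+t\lambda_m)\norm{v_m}^2\le2\norm{v_m}^2$. In both cases the expression in braces in \eqref{eq:goal} is $\lesssim a_t(u)$.
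\end{proof}

\begin{cor}\label{cor:aux}
Let $k=n-1$, let $\theta\in\Theta$ be nondecreasing, and put $\psi(\lambda)=\theta(\lambda)/\lambda$ for $\lambda>0$. Define $B_\psi$ by \eqref{eq:B}, with any value for $\psi(0)$. Then, with the constants of Theorem~\ref{thm:main},
\[
C_1\,\theta(A_h)\le\nabla_h^*B_\psi\nabla_h\le C_2\,\theta(A_h).
\]
In particular, $\theta(\lambda)=\lambda^s$ gives a preconditioner for $A_h^{-s}$ that is uniform in $s\in[0,1]$, $J$ and $r$.
\end{cor}
\begin{proof}
In \eqref{eq:B}, the value $\psi(0)$ multiplies only projections onto divergence-free fields, which $\nabla_h^*$ annihilates. Let $\varepsilon>0$ be smaller than $\lambda_1$ and than all positive eigenvalues of $A_h$, $D_{W_1}$ and the $D_{V_\nu}$. Replacing $\psi$ by $\psi(\varepsilon)$ on $[0,\varepsilon]$ changes neither $\nabla_h^*B_\psi\nabla_h$ nor $\psi(A_h)$, and produces a function in $\Psi$. Now combine \eqref{eq:main} with \eqref{eq:intertwine}.
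\end{proof}

\begin{rem}
Matrix functions are needed only on the vertex patches of $\T_h$ and on the coarse Whitney space, whose dimension is bounded if $h_1\simeq1$. They are computed once. A basis function that is present on the levels $a\le j<b$ enters $\sum_jw_jM_j$ with the single weight $\psi(\lambda_a)-\psi(\lambda_b)$, or $\psi(\lambda_a)$ if it survives to level $J$. The transfer between two levels changes only entries attached to refined elements and their children. By the count in Remark~\ref{rem:costC}, the two middle terms of \eqref{eq:B} thus cost $O(\#\T_h)$ operations. For fixed $r$ and $\T_1$, an application of $B_\psi$ costs $O(\dim V_h)$. The cost of the patch terms per unknown grows with $r$, although the condition number does not.
\end{rem}

\section{The unweighted multigrid operator}\label{sec:original}
We finally examine the operator proposed in \cite{B}. In this section $k=n-1$, $J\ge2$, and constants may depend on $r$. The meshes are assumed to be distinct and quasi-uniform, in the sense that both bounds in \eqref{eq:mesh} hold for all $T\in\T_j$. With $\Lambda_j=I+D_{V_j}$, the operator is
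\[
B^s_{\div,h}=\sum_{j=1}^JR_j^sQ_{V_j},\qquad R_1^s=\Lambda_1^{-s},\qquad R_j^s=\sum_\nu(I+D_{V_{j,\nu}})^{-s}Q_{V_{j,\nu}}\quad(j\ge2).
\]
Let $Z_{j,\nu}$ and $Z$ be the divergence-free subspaces of $V_{j,\nu}$ and $V_h$, and put $N_j=\sum_\nu Q_{Z_{j,\nu}}$. Elementwise Piola maps take $V_{j,\nu}$ to one of finitely many reference spaces, so the nonzero eigenvalues of $D_{V_{j,\nu}}$ are $\simeq\lambda_j$. The $L^2$-stability of the local basis gives $\sum_\nu Q_{V_{j,\nu}}\simeq Q_{V_j}$. Hence, uniformly in $s\in[0,1]$,
\begin{equation}\label{eq:smoother}
R_j^sQ_{V_j}\simeq N_j+\lambda_j^{-s}Q_{V_j}\quad(j\ge2),\qquad R_1^s\gtrsim\lambda_1^{-s}I .
\end{equation}

\subsection{The condition number}
Write $\kappa_{J,s}=\min\{J,1/s\}$, with $\kappa_{J,0}=J$. Then $\sum_{l=0}^{J-1}\gamma^{-2sl}\simeq\kappa_{J,s}$ for $s\in[0,1]$.

\begin{theorem}\label{thm:original}
Under the assumptions of this section, for all $s\in[0,1]$,
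\begin{equation}\label{eq:original}
\Lambda_h^{-s}\lesssim B^s_{\div,h}\lesssim\kappa_{J,s}\,\Lambda_h^{-s}.
\end{equation}
Moreover, the condition number of $B^s_{\div,h}\Lambda_h^s$ is $\gtrsim h_1^{2s}\kappa_{J,s}$.
\end{theorem}
\begin{proof}
Let $\psi(\lambda)=(1+\lambda)^{-s}$. The quantity $(\psi_t(D_U)Q_Uu,u)=\max_{v\in U}\{2(u,v)-a_t(v)\}$ increases with $U$. By Lemma~\ref{lem:symbol}, therefore,
\begin{equation}\label{eq:coarse}
\psi(D_{W_1})Q_{W_1}\lesssim R_1^sQ_{V_1}\lesssim\Lambda_h^{-s}.
\end{equation}
Each $d\phi_{j,f}$ lies in $Z_{j,\nu}$ for a vertex $\nu$ of $f$, so $G\lesssim\sum_{j\ge2}N_j$. Also $w_jM_j\lesssim\lambda_j^{-s}Q_{V_j}$, and the last term of \eqref{eq:B} is $R_J^s$. With \eqref{eq:smoother} we obtain $B_\psi\lesssim B^s_{\div,h}$. The lower bound in \eqref{eq:original} now follows from Theorem~\ref{thm:main}.

For the upper bound, Lemma~\ref{lem:bernstein} and $\lambda_j\ge1$ give $\Lambda_h\lesssim\A_V$. By the L\"owner--Heinz inequality,
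\[
\sum_j\lambda_j^{-s}Q_{V_j}=\sum_i\Big(\sum_{j=i}^J\lambda_j^{-s}\Big)(Q_{V_i}-Q_{V_{i-1}})\lesssim\kappa_{J,s}\A_V^{-s}\lesssim\kappa_{J,s}\Lambda_h^{-s}.
\]
In view of \eqref{eq:smoother}, \eqref{eq:coarse} and $Q_Z\le\Lambda_h^{-s}$, it remains to show that $\sum_{j\ge2}N_j\lesssim Q_Z$. This is equivalent to
\begin{equation}\label{eq:bessel}
\Big\Vert\sum_{j,\nu}y_{j,\nu}\Big\Vert^2\lesssim\sum_{j,\nu}\norm{y_{j,\nu}}^2,\qquad y_{j,\nu}\in Z_{j,\nu}.
\end{equation}
Put $y_j=\sum_\nu y_{j,\nu}$ and $\eta_j^2=\sum_\nu\norm{y_{j,\nu}}^2$, so that $\norm{y_j}\lesssim\eta_j$, and let $i\le j$. If $\overline{\omega_{j,\nu}}$ lies in the interior of an element of $\T_i$, then $y_{j,\nu}$ is divergence-free with compact support and has mean zero. Hence $|(y_i,y_{j,\nu})|\lesssim h_j\norm{\nabla y_i}_{\omega_{j,\nu}}\norm{y_{j,\nu}}$. All other patches lie within distance $Ch_j$ of the facets of $\T_i$. On that set, the piecewise polynomial $y_i$ has norm $\lesssim(h_j/h_i)^{1/2}\norm{y_i}$. With an inverse inequality we get $|(y_i,y_j)|\lesssim\gamma^{(i-j)/2}\eta_i\eta_j$, which implies \eqref{eq:bessel}.

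For the last assertion we exhibit two Rayleigh quotients. If $0\ne u\in V_1$, then by \eqref{eq:smoother}
\[
(B^s_{\div,h}u,u)\gtrsim\sum_j\lambda_j^{-s}\norm u^2\gtrsim h_1^{2s}\kappa_{J,s}(\Lambda_h^{-s}u,u).
\]
If $0\ne u\perp V_{J-1}$, then $(B^s_{\div,h}u,u)=(R_J^su,u)\le(B_\psi u,u)\lesssim(\Lambda_h^{-s}u,u)$.
\end{proof}

By \cite[Cor.~3.1]{B}, it follows that $\nabla_h^*B^{1-s}_{\div,h}\nabla_h$ preconditions $A_h^{-s}$ with condition number $O(\kappa_{J,1-s})$. This is independent of $J$ for each $s<1$.

\subsection{The two-level estimate}
Let $S_j$, $\nabla_j$ and $A_j$ be the analogues on $\T_j$ of $S_h$, $\nabla_h$ and $A_h$, and let $P=\Lambda_{j-1}^{-s}Q_{V_{j-1}}\Lambda_j^s$, regarded as an operator on $V_j$. In \cite[Thm.~4.1]{B} it is assumed that
\begin{equation}\label{eq:hyp1}
((R_j^s)^{-1}\tau,\tau)\le C(\Lambda_j^s\tau,\tau),\qquad\tau\in(I-P)V_j,
\end{equation}
with $C$ independent of $j$. In \cite[Lem.~4.2]{B} this is reduced to two error estimates. One of them is
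\begin{equation}\label{eq:hyp2}
\norm{Q_{\nabla_jS_j}\tau}^2\le Ch_{j-1}^{2s}(\Lambda_j^s\tau,\tau),\qquad\tau\in(I-P)V_j .
\end{equation}
Theorem~\ref{thm:original} cannot be reached along this route. For $0<s<1$ the operator $P$ need not be a projection, and the range of $I-P$ can contain the smoothest gradient fields.

\begin{theorem}\label{thm:false}
Let $n=2$, $r=0$ and $0<s<1$, and let $\T_j$ arise from $\T_{j-1}$ by joining the edge midpoints of every triangle. Then $\nabla_jS_j\subset(I-P)V_j$, and each of \eqref{eq:hyp1} and \eqref{eq:hyp2} requires $C\gtrsim h_j^{-2s}$.
\end{theorem}
\begin{proof}
For the inclusion, it suffices to show that every $\sigma\in V_j$ with $P^*\sigma=\sigma$ is divergence-free. Put $\rho=\Lambda_{j-1}^{-s}Q_{V_{j-1}}\sigma$. Then $\sigma=\Lambda_j^s\rho$, and $(\Lambda_j^s\rho,\rho)=(\sigma,\rho)=(\Lambda_{j-1}^s\rho,\rho)$. From the formula $x^s=\frac{\sin\pi s}{\pi}\int_0^\infty(1-t(t+x)^{-1})t^{s-1}\,dt$ we obtain
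\[
\int_0^\infty\big[((t+\Lambda_j)^{-1}\rho,\rho)-((t+\Lambda_{j-1})^{-1}\rho,\rho)\big]\,t^s\,dt=0 .
\]
By Galerkin orthogonality, the bracket is the squared $(t+\Lambda_j)$-norm of the difference of the two resolvents applied to $\rho$. Hence $(t+\Lambda_j)^{-1}\rho\in V_{j-1}$ for all $t>0$. The functions $t\mapsto(t+x)^{-1}$ are linearly independent for distinct $x$. So the component $\tau$ of $\rho$ in any eigenspace of $\Lambda_j$ belongs to $V_{j-1}$.

Suppose that $\Lambda_j\tau=(1+\mu)\tau$ with $\mu>0$. We claim that $\tau=0$. On a triangle $T\in\T_{j-1}$ with centroid $c$ we have $\tau=\nabla q$, where $q(x)=a\cdot(x-c)+b|x-c|^2$. Let $\phi\in V_j$ be the basis function of one of the three new edges inside $T$. Since $\div\tau$ is constant on $T$,
\[
-\mu(q,\div\phi)_T=\mu(\tau,\phi)=(\div\tau,\div\phi)=0 .
\]
Thus $q$ has the same mean on the four children of $T$. The children are congruent, so $q$ also takes the same value at their centroids. The middle child has centroid $c$, and the other centroids $c_i$ therefore satisfy
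\[
a\cdot(c_i-c)+b|c_i-c|^2=0,\qquad i=1,2,3 .
\]
The vectors $c_i-c$ sum to zero and span the plane. Hence $b=0$, and then $a=0$, which proves the claim. It follows that $\rho$ is divergence-free, and so is $\sigma=\Lambda_j^s\rho=\rho$.

Now let $\mu$ be the smallest eigenvalue of $A_j$. Fix $w\in H_0^1(\Omega)$ with $\int_\Omega w=1$. Then $\nabla_jQ_{S_j}w=Q_{V_j}\nabla w$ and $\norm{Q_{S_j}w}\ge|\Omega|^{-1/2}$, so $\mu\lesssim1$. Let $u$ be a corresponding eigenfunction. The field $\tau=\nabla_ju$ lies in $(I-P)V_j$, and
\[
(\Lambda_j^s\tau,\tau)=(1+\mu)^s\norm\tau^2\lesssim\norm\tau^2 .
\]
So \eqref{eq:hyp2} requires $C\gtrsim h_j^{-2s}$. Since $N_j\tau=0$, \eqref{eq:smoother} gives $(R_j^s\tau,\tau)\lesssim h_j^{2s}\norm\tau^2$. Therefore
\[
((R_j^s)^{-1}\tau,\tau)\ge\frac{\norm\tau^4}{(R_j^s\tau,\tau)}\gtrsim h_j^{-2s}\norm\tau^2,
\]
and \eqref{eq:hyp1} requires $C\gtrsim h_j^{-2s}$ as well.
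\end{proof}

\begin{thebibliography}{99}
\bibitem{AFW97} D.~N. Arnold, R.~S. Falk, and R.~Winther. Preconditioning in $H(\mathrm{div})$ and applications. \emph{Math. Comp.}, 66:957--984, 1997.
\bibitem{AFW00} D.~N. Arnold, R.~S. Falk, and R.~Winther. Multigrid in $H(\mathrm{div})$ and $H(\mathrm{curl})$. \emph{Numer. Math.}, 85:197--217, 2000.
\bibitem{AFW06} D.~N. Arnold, R.~S. Falk, and R.~Winther. Finite element exterior calculus, homological techniques, and applications. \emph{Acta Numer.}, 15:1--155, 2006.
\bibitem{AG} D.~N. Arnold and J.~Guzm\'an. Local $L^2$-bounded commuting projections in FEEC. \emph{ESAIM Math. Model. Numer. Anal.}, 55, 2021.
\bibitem{B} T.~B\ae rland. An auxiliary space preconditioner for fractional Laplacian of negative order. arXiv:1908.04498, 2019.
\bibitem{BKM} T.~B\ae rland, M.~Kuchta, and K.-A. Mardal. Multigrid methods for discrete fractional Sobolev spaces. \emph{SIAM J. Sci. Comput.}, 41, 2019. arXiv:1806.00222.
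\bibitem{BL} J.~Bergh and J.~L\"ofstr\"om. \emph{Interpolation Spaces. An Introduction}. Springer, 1976.
\bibitem{BNWX} J.~P. Borthagaray, R.~H. Nochetto, S.~Wu, and J.~Xu. Robust BPX preconditioner for fractional Laplacians on bounded Lipschitz domains. \emph{Math. Comp.}, 92, 2023. arXiv:2103.12891.
\bibitem{BPV} J.~H. Bramble, J.~E. Pasciak, and P.~S. Vassilevski. Computational scales of Sobolev norms with application to preconditioning. \emph{Math. Comp.}, 69:463--480, 2000.
\bibitem{Budisa} A.~Budi\v{s}a, X.~Hu, M.~Kuchta, K.-A. Mardal, and L.~Zikatanov. Rational approximation preconditioners for multiphysics problems. arXiv:2209.11659, 2022.
\bibitem{CM} M.~Costabel and A.~McIntosh. On Bogovski\u{\i} and regularized Poincar\'e integral operators for de Rham complexes on Lipschitz domains. \emph{Math. Z.}, 265:297--320, 2010.
\bibitem{FW14} R.~S. Falk and R.~Winther. Local bounded cochain projections. \emph{Math. Comp.}, 83:2631--2656, 2014.
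\bibitem{FW} R.~S. Falk and R.~Winther. Local space-preserving decompositions for the bubble transform. \emph{Found. Comput. Math.} arXiv:2312.13161.
\bibitem{FHMP} M.~Faustmann, P.~Hilbert, A.~Mira\c{c}i, and D.~Praetorius. Robust multigrid on adaptive meshes for the integral fractional Laplacian. arXiv:2611.06577, 2026.
\bibitem{Fuhrer} T.~F\"uhrer. Multilevel decompositions and norms for negative order Sobolev spaces. \emph{Math. Comp.}, 91, 2022. arXiv:2009.00154.
\bibitem{Hiptmair} R.~Hiptmair. Multigrid method for $H(\mathrm{div})$ in three dimensions. \emph{Electron. Trans. Numer. Anal.}, 6:133--152, 1997.
\bibitem{HZ} R.~Hiptmair and W.~Zheng. Local multigrid in $H(\mathrm{curl})$. \emph{J. Comput. Math.}, 27, 2009. arXiv:0901.0764.
\bibitem{HKM} K.~E. Holter, M.~Kuchta, and K.-A. Mardal. Robust preconditioning of monolithically coupled multiphysics problems. arXiv:2001.05527, 2020.
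\bibitem{KP} O.~A. Karakashian and F.~Pascal. A posteriori error estimates for a discontinuous Galerkin approximation of second-order elliptic problems. \emph{SIAM J. Numer. Anal.}, 41:2374--2399, 2003.
\bibitem{SvV} R.~Stevenson and R.~van Veneti\"e. Uniform preconditioners of linear complexity for problems of negative order. \emph{Comput. Methods Appl. Math.}, 21, 2021. arXiv:2004.06418.
\bibitem{WZ} J.~Wu and H.~Zheng. Uniform convergence of multigrid methods for adaptive meshes. \emph{Appl. Numer. Math.}, 113:109--123, 2017.
\end{thebibliography}

\end{document}
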